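# A Short Convergence Proof for Decentralized RLS with Data-Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that learn from streaming data can save computation and communication by discarding observations with small innovations. Wang, Yu, Ling, Berberidis and Giannakis built three censoring-based decentralized recursive least-squares (CD-RLS) algorithms on this idea. Their main theorem bounds the squared mean-root deviation of the first two by $O(\ln(t)/t)$. A short and elementary proof of that theorem is given here. One energy identity serves both algorithms, and a scalar recursion for the trace of the inverse covariance matrix replaces all limit arguments. The resulting bound is $O(1/t)$, has an explicit constant, holds from the first time slot, and covers all the original step sizes. The third algorithm is handled by a brief perturbation argument.

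## I. Introduction

When the nodes of a network estimate a common parameter from long data streams, many observations only confirm what a node already knows. Data-adaptive censoring drops such observations, together with some of the computation and communication they would trigger. It also complicates the analysis, because the decision to keep a datum depends on its noise and on the current estimate. This paper simplifies the convergence analysis of the CD-RLS algorithms of Wang et al. [1].

The main tool is the squared error weighted by the accumulated covariance matrix. An exact identity for its one-step change contains two negative terms. These absorb the interaction with the noise and with the consensus step, and they leave a strictly negative drift.

### A. Related works

Decentralized (D-)RLS without censoring was analyzed in [2] through an averaged system. Centralized censoring was studied in [3], where an $O(1/t)$ bound for censored RLS is derived by treating the censoring indicators as given. The closest work is [1], whose Appendix B is the only earlier proof of its main theorem that we know of. It controls the covariance matrices by a law of large numbers, bounded convergence and an eigenvalue hypothesis. It then treats CD-RLS-1 by a matrix inversion argument, and CD-RLS-2 by a separate matrix expansion.

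From [1] we keep the weighted error, the lower bound on the probability of retaining a datum, and the closing Cauchy–Schwarz step. The weighted error is classical in least-squares theory [4], and is used for a diffusion-type algorithm in [5]. The sign property in our Stage 1 is closely related to the strong convexity of the expected truncated loss that underlies [3, Prop. 2].

The other ingredients also have precedents. Tracking the trace of an inverse through rank-one updates is the method of [6], [7], and trace recursions under conditional excitation appear in [8]. Testing an update against the new iterate is standard for proximal methods, and our last recursion is of the type studied in [9]. Non-asymptotic bounds for centralized stochastic Newton methods, with step sizes decaying more slowly than $1/t$, are given in [10]. No result of these works is invoked in our proofs.

### B. Our contributions and organization

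We prove [1, Thm. 1] by one argument, in which the two algorithms differ only in a single scalar estimate. The argument removes the logarithm, and it dispenses with three of the original hypotheses.

Section II recalls the model and the algorithms. Section III states the results (Section III-A) and compares their hypotheses with those of [1] (Section III-B). Appendix A contains the entire proof of the main theorem, and Appendix B treats CD-RLS-3.

*Notation.* Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean norm. For $\mathbf M\succeq\mathbf 0$ we write $\|\mathbf x\|_{\mathbf M}^2:=\mathbf x^T\mathbf M\mathbf x$. Expectation given all data through slot $t-1$ is $E_{t-1}$. The standard Gaussian density is $\phi$, and $Q(\tau):=\int_\tau^\infty\phi(x)\,dx$.

## II. Context and Algorithms

This section sets out the regression model and the recursions analyzed in [1]. As in the theorems there, the forgetting factor is one and the noise variances are known.

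### A. Problem statement

An undirected connected network has $J$ nodes, neighbor sets $\mathcal N_j$, and Laplacian $\mathbf L$ with largest eigenvalue $\ell$. At slot $t=1,2,\ldots$, node $j$ observes a regressor $\mathbf h_j(t)\in\mathbb R^p$ and the scalar

$$x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t).$$

It maintains an estimate $\mathbf s_j(t)$ of $\mathbf s_0$, starting from a given $\mathbf s_j(0)$. The errors $\mathbf e_j(t):=\mathbf s_j(t)-\mathbf s_0$ are stacked in $\mathbf e(t)\in\mathbb R^{Jp}$.

### B. Censoring-based D-RLS strategies

Fix $\tau\ge0$ and $\gamma,\rho>0$, and let $\sigma_j^2>0$ be the noise variance at node $j$. Set $c_j(t)=1$ if $|x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)|>\tau\sigma_j$, and $c_j(t)=0$ otherwise. Starting from $\boldsymbol\Phi_j(0)=\gamma^{-1}\mathbf I_p$, all three strategies run

$$\boldsymbol\Phi_j(t)=\boldsymbol\Phi_j(t-1)+c_j(t)\mathbf h_j(t)\mathbf h_j^T(t),\tag{1}$$

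$$\mathbf s_j(t)=\mathbf s_j(t-1)+\boldsymbol\Phi_j^{-1}(t)\Big\{c_j(t)\mathbf h_j(t)\big[x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)\big]-\mathbf z_j(t)\Big\}.\tag{2}$$

They differ in the consensus term

$$\mathbf z_j(t):=\begin{cases}\rho\sum_{j'\in\mathcal N_j}[\mathbf s_j(t-1)-\mathbf s_{j'}(t-1)],&\text{CD-RLS-1},\\[2pt] \rho\, c_j(t)\sum_{j'\in\mathcal N_j}[\mathbf s_j(t-1)-\mathbf s_{j'}(t-1)],&\text{CD-RLS-2},\\[2pt] \rho\, c_j(t)\sum_{j'\in\mathcal N_j}[\mathbf s_j(t-1)-\mathbf s_{j'}(t-d_j^{j'}(t))],&\text{CD-RLS-3}.\end{cases}\tag{3}$$

The delays $1\le d_j^{j'}(t)\le\min\{t,d_{\max}\}$ are determined by the censoring history. These are the recursions treated in [1, Apps. B and C], where the Lagrange multiplier is identified with the sum over neighbors in (3).

## III. Performance Analysis

This section states the convergence results and then relates them to the original formulation.

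### A. Convergence analysis

The data obey the following model.

**(as1)** *The regressors of slot $t$ are independent of all earlier data. They satisfy $\|\mathbf h_j(t)\|\le K$ and $E[\mathbf h_j(t)\mathbf h_j^T(t)]=\mathbf R_{h_j}\succ\mathbf 0$. Each $\epsilon_j(t)$ is $\mathcal N(0,\sigma_j^2)$, and is independent of the earlier data and the current regressors taken together.*

Accuracy is measured by the squared mean-root deviation $\mathrm{SMRD}(t):=(E\|\mathbf e(t)\|)^2$. Put

$$\mu:=\min_j\lambda_{\min}(\mathbf R_{h_j}),\qquad \sigma:=\max_j\sigma_j,\qquad \theta:=\frac{2Q(\tau)\mu}{1+4\gamma K^2},\qquad \rho_0:=\frac{\theta}{\ell}.$$

The main result, proved in Appendix A, is the following.

**Theorem 1.** *For CD-RLS-1, let $0<\rho\le1/(\gamma\ell)$ and $\alpha:=\theta$. For CD-RLS-2, let $0<\rho<\rho_0$ and $\alpha:=\theta-\rho\ell$. Under (as1), for every $t\ge1$,*

$$\mathrm{SMRD}(t)\le\frac At,\qquad A:=\frac{Jp}{\theta}\max\left\{\frac{\|\mathbf e(0)\|^2}{\gamma},\ \frac{4JpK^4\sigma^2}{\alpha\theta}\right\}.\tag{4}$$

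*In particular, there is $t_0>0$ such that for all $t>t_0$,*

$$\mathrm{SMRD}(t)\le\sum_{j=1}^J\left[\frac{\gamma^{-1}\|\mathbf s_j(0)-\mathbf s_0\|^2+\gamma t_0\sigma_j^2\,\mathrm{tr}(\mathbf R_{h_j})}{2Q(\tau)\mu t}+\frac{\gamma\sigma_j^2\lambda_{\max}(\mathbf R_{h_j}^{-1})\,\mathrm{tr}(\mathbf R_{h_j})\ln(t)}{4Q^2(\tau)\mu t}\right].\tag{5}$$

Inequality (5) is the conclusion of [1, Thm. 1], with the constants printed there. Bound (4) is of smaller order, so it eventually lies below the logarithmic term of (5) alone.

For CD-RLS-3, the estimates are assumed in [1] to be uniformly bounded. A moment condition suffices.

**(as2)** *The errors satisfy $\sup_tE\|\mathbf e(t)\|^4<\infty$.*

**Theorem 2.** *Under (as1) and (as2), CD-RLS-3 with $0<\rho<\rho_0$ satisfies $\mathrm{SMRD}(t)=O(1/t)$.*

This is proved in Appendix B, and it sharpens the $O(\ln(t)/t)$ rate of [1, Thm. 2].

### B. Comparison with the original hypotheses

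**Remark 1 (step sizes).** The range for CD-RLS-1 is that of [1] with its endpoint added. For CD-RLS-2, our $\rho_0$ depends only on the quantities permitted in [1, Thm. 1]. It also exceeds the particular value constructed in [1, App. B], which is the positive root of

$$\gamma\ell^2\rho^2+\big[2\ell(1+\gamma K^2)+\gamma^2\ell^2K^2\big]\rho=\frac{2Q(\tau)\mu}{1+\gamma K^2}.$$

Indeed, this root is less than $2Q(\tau)\mu/[2\ell(1+\gamma K^2)^2]$, and $2(1+\gamma K^2)^2>1+4\gamma K^2$.

**Remark 2 (hypotheses dropped).** It is also assumed in [1] that $c_j(t)\mathbf h_j(t)\mathbf h_j^T(t)$ is mean ergodic, that $c_j(t)$ and $\epsilon_j(t)$ are uncorrelated, and that the eigenvalues of $\boldsymbol\Phi_j(t)/t$ are eventually bounded away from zero. We use none of these. For $\tau>0$ the last one cannot hold from a deterministic time onward, since at every $t$ there is a positive probability that node $j$ has censored all its data.

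**Remark 3 (independence).** Our (as1) spells out the independence over time on which the proof in [1] relies. The noise is described there as "correlated" across nodes and slots, which we read as a misprint for the usual white Gaussian model. Correlation across nodes is allowed here.

Independence of the regressors from the past is not listed in the assumption of [1]. It is invoked in Stage 4 of that proof, and used again for CD-RLS-2. Conditions on long-run averages cannot replace it, because they do not detect a late start.

For example, let $p=1$, and let $T\ge0$ be an independent random integer with $\Pr(T\ge t)=t^{-1/4}/2$ for $t\ge1$. Take $h_j(t)=0$ for $t\le T$, and $h_j(t)=\pm\Pr(T<t)^{-1/2}$ with independent fair signs afterwards. These regressors are bounded and have unit variance at every slot. From a common initial estimate, no node moves through slot $T$. Hence $\mathrm{SMRD}(t)\ge\|\mathbf e(0)\|^2/(4\sqrt t)$, which violates (5) when $\mathbf e(0)\neq\mathbf 0$.

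## IV. Concluding Remarks

Convergence of CD-RLS rests on two properties of the censoring rule. A datum is kept with probability at least $2Q(\tau)$, and the noise that survives does not on average push the estimate away from $\mathbf s_0$. With one energy identity, these give two scalar recursions and the rate $O(1/t)$. The constant in (4) has not been optimized and does not quantify the benefit of cooperation. Capturing that benefit and removing (as2) are natural next questions.

## Appendix A: Proof of Theorem 1

Let $\boldsymbol\Phi(t)$ and $\mathbf G(t)$ be block diagonal, with blocks $\boldsymbol\Phi_j(t)$ and $c_j(t)\mathbf h_j(t)\mathbf h_j^T(t)$. Let $\mathbf n(t)$ and $\mathbf z(t)$ stack the vectors $c_j(t)\epsilon_j(t)\mathbf h_j(t)$ and $\mathbf z_j(t)$. Within slot $t$, write

$$\boldsymbol\Phi:=\boldsymbol\Phi(t-1),\qquad \mathbf e:=\mathbf e(t-1),\qquad \mathbf e_+:=\mathbf e(t),\qquad \boldsymbol\Delta:=\mathbf e_+-\mathbf e,$$

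and omit the argument $t$ from $\mathbf G,\mathbf n,\mathbf z$. Then (1) and (2) become

$$\boldsymbol\Phi(t)=\boldsymbol\Phi+\mathbf G,\qquad \boldsymbol\Phi\boldsymbol\Delta+\mathbf G\mathbf e_+=\mathbf n-\mathbf z.\tag{6}$$

We have $\boldsymbol\Phi\succeq\gamma^{-1}\mathbf I$ and $\mathbf 0\preceq\mathbf G\preceq K^2\mathbf I$. By induction, each $\mathbf e(t)$ has finite moments. Since $\mu\le K^2$, we also have $\theta\le K^2$ and $\gamma\theta<1/4$.

The proof bounds the two quantities

$$y(t):=E\big[\mathrm{tr}\,\boldsymbol\Phi^{-1}(t)\big],\qquad v(t):=E\|\mathbf e(t)\|^2_{\boldsymbol\Phi(t)}$$

in four stages.

**Stage 1 (the censoring rule).** Condition on the past and on the current regressors, and put $a:=\mathbf h_j^T(t)\mathbf e_j(t-1)/\sigma_j$. Node $j$ censors exactly when $\epsilon_j(t)/\sigma_j\in[a-\tau,a+\tau]$. This has probability $f(a):=\int_{a-\tau}^{a+\tau}\phi(x)\,dx$.

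Since $\phi(x)$ decreases with $|x|$, the derivative $f'(a)=\phi(a+\tau)-\phi(a-\tau)$ satisfies $af'(a)\le0$. Thus $c_j(t)$ has conditional mean $1-f(a)\ge1-f(0)=2Q(\tau)$. The contribution of node $j$ to $\mathbf e^T\mathbf n$ is $\sigma_ja\,c_j(t)\epsilon_j(t)$, with conditional mean

$$-\sigma_j^2a\int_{a-\tau}^{a+\tau}x\phi(x)\,dx=\sigma_j^2af'(a)\le0.$$

Averaging over the current regressors gives

$$E_{t-1}[\mathbf G]\succeq2Q(\tau)\mu\,\mathbf I,\qquad E_{t-1}[\mathbf e^T\mathbf n]\le0.\tag{7}$$

**Stage 2 (the inverse covariance).** The Sherman–Morrison formula, applied to each block, yields

$$\boldsymbol\Phi^{-1}(t)\preceq\boldsymbol\Phi^{-1}-\frac{\boldsymbol\Phi^{-1}\mathbf G\boldsymbol\Phi^{-1}}{1+\gamma K^2}.$$

Take traces, and use (7) and $\mathrm{tr}\,\boldsymbol\Phi^{-2}\ge(\mathrm{tr}\,\boldsymbol\Phi^{-1})^2/(Jp)$, to get

$$E_{t-1}\big[\mathrm{tr}\,\boldsymbol\Phi^{-1}(t)\big]\le\mathrm{tr}\,\boldsymbol\Phi^{-1}-\frac{\theta}{Jp}\big(\mathrm{tr}\,\boldsymbol\Phi^{-1}\big)^2.\tag{8}$$

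By Jensen's inequality, $0<y(t)\le y(t-1)[1-\theta y(t-1)/(Jp)]$. Taking reciprocals gives $1/y(t)\ge1/y(t-1)+\theta/(Jp)$. As $y(0)=Jp\gamma$, it follows that

$$y(t)\le\frac{Jp}{\gamma^{-1}+\theta t}.\tag{9}$$

**Stage 3 (the energy identity).** Multiply the second equation of (6) by $2\mathbf e_+^T$, and use $2\mathbf e_+^T\boldsymbol\Phi\boldsymbol\Delta=\|\mathbf e_+\|_{\boldsymbol\Phi}^2-\|\mathbf e\|_{\boldsymbol\Phi}^2+\|\boldsymbol\Delta\|_{\boldsymbol\Phi}^2$. This gives

$$\|\mathbf e_+\|^2_{\boldsymbol\Phi(t)}-\|\mathbf e\|^2_{\boldsymbol\Phi}=2(\mathbf e+\boldsymbol\Delta)^T(\mathbf n-\mathbf z)-\|\boldsymbol\Delta\|^2_{\boldsymbol\Phi}-\|\mathbf e_+\|^2_{\mathbf G}.\tag{10}$$

We divide $\|\boldsymbol\Delta\|_{\boldsymbol\Phi}^2$ among three estimates:

$$\begin{aligned}2\boldsymbol\Delta^T\mathbf n&\le\tfrac14\|\boldsymbol\Delta\|_{\boldsymbol\Phi}^2+4\|\mathbf n\|^2_{\boldsymbol\Phi^{-1}},\\ -2\boldsymbol\Delta^T\mathbf z&\le\tfrac12\|\boldsymbol\Delta\|_{\boldsymbol\Phi}^2+2\gamma\|\mathbf z\|^2,\\ \frac{\|\mathbf e\|_{\mathbf G}^2}{1+4\gamma K^2}&\le\tfrac14\|\boldsymbol\Delta\|_{\boldsymbol\Phi}^2+\|\mathbf e_+\|^2_{\mathbf G}.\end{aligned}$$

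The first two follow by completing the square, with $\boldsymbol\Phi^{-1}\preceq\gamma\mathbf I$. For the third, $\mathbf G\preceq\gamma K^2\boldsymbol\Phi$ gives $\|\mathbf e\|_{\mathbf G}\le\|\mathbf e_+\|_{\mathbf G}+2\sqrt\gamma K\cdot\frac12\|\boldsymbol\Delta\|_{\boldsymbol\Phi}$, and Cauchy–Schwarz applies. Adding all three to (10) leaves

$$\|\mathbf e_+\|^2_{\boldsymbol\Phi(t)}-\|\mathbf e\|^2_{\boldsymbol\Phi}\le-\frac{\|\mathbf e\|_{\mathbf G}^2}{1+4\gamma K^2}+2\mathbf e^T\mathbf n+4\|\mathbf n\|^2_{\boldsymbol\Phi^{-1}}+W(\mathbf z),\tag{11}$$

where $W(\mathbf z):=2\gamma\|\mathbf z\|^2-2\mathbf e^T\mathbf z$.

The choice of algorithm enters only through $W$. With $\bar{\mathbf L}:=\mathbf L\otimes\mathbf I_p$, we have $\mathbf z=\rho\mathbf D\bar{\mathbf L}\mathbf e$, where $\mathbf D=\mathbf I$ for CD-RLS-1 and $\mathbf D=\mathrm{diag}(c_j(t)\mathbf I_p)$ for CD-RLS-2. In both cases $\|\mathbf z\|^2\le\rho^2\ell\|\mathbf e\|^2_{\bar{\mathbf L}}$.

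- For CD-RLS-1, $W(\mathbf z)\le2\rho(\gamma\rho\ell-1)\|\mathbf e\|^2_{\bar{\mathbf L}}\le0$.
- For CD-RLS-2, we have $2\gamma\rho\ell<2\gamma\theta<1$, so
$$W(\mathbf z)\le\rho\big(\|\mathbf e\|^2_{\bar{\mathbf L}}-2(\mathbf D\mathbf e)^T\bar{\mathbf L}\mathbf e\big)\le\rho\|\mathbf e-\mathbf D\mathbf e\|^2_{\bar{\mathbf L}}\le\rho\ell\|\mathbf e\|^2.$$

Thus $W(\mathbf z)\le(\theta-\alpha)\|\mathbf e\|^2$ for both algorithms. Moreover, $\|\mathbf n\|^2_{\boldsymbol\Phi^{-1}}\le K^2\sum_j\epsilon_j^2(t)\,\mathrm{tr}\,\boldsymbol\Phi_j^{-1}(t-1)$. Taking expectations in (11) and using (7), we obtain

$$v(t)\le v(t-1)-\alpha E\|\mathbf e\|^2+4K^2\sigma^2y(t-1).\tag{12}$$

**Stage 4 (conclusion).** Put $b:=\gamma^{-1}+K^2(t-1)$. From $\boldsymbol\Phi\preceq b\mathbf I$ we get $E\|\mathbf e\|^2\ge v(t-1)/b$. From (9) and $\theta\le K^2$ we get $y(t-1)\le JpK^2/(\theta b)$. Therefore (12) implies

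$$v(t)\le\Big(1-\frac\alpha b\Big)v(t-1)+\frac\alpha b\,B,\qquad B:=\frac{4JpK^4\sigma^2}{\alpha\theta}.$$

The right side is a convex combination, because $0<\alpha/b\le\gamma\theta<1$. By induction, $v(t)\le\max\{v(0),B\}$, where $v(0)=\gamma^{-1}\|\mathbf e(0)\|^2$.

Finally, $\|\mathbf e(t)\|^2\le\mathrm{tr}\,\boldsymbol\Phi^{-1}(t)\cdot\|\mathbf e(t)\|^2_{\boldsymbol\Phi(t)}$. Cauchy–Schwarz and (9) give

$$\mathrm{SMRD}(t)\le y(t)\,v(t)\le\frac{Jp}{\theta t}\max\{v(0),B\},$$

which is (4). For (5), take

$$t_0:=\frac{2Q(\tau)\mu A}{\gamma\sum_j\sigma_j^2\,\mathrm{tr}(\mathbf R_{h_j})}.$$

The terms of (5) containing $t_0$ then sum to $A/t$, and the others are nonnegative. ∎

## Appendix B: Proof of Theorem 2

Relations (6)–(11) do not use the form of $\mathbf z$, so they hold for CD-RLS-3. Write $\mathbf z=\mathbf z^\circ+\mathbf r$, where $\mathbf z^\circ=\rho\mathbf D\bar{\mathbf L}\mathbf e$ is the CD-RLS-2 expression. The $j$th block of $\mathbf r$ is $\rho c_j(t)\sum_{j'\in\mathcal N_j}[\mathbf e_{j'}(t-1)-\mathbf e_{j'}(t-d_j^{j'}(t))]$. Hence

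$$\|\mathbf r\|\le\rho J\sum_{k=1}^{d_{\max}-1}\|\boldsymbol\Delta(t-k)\|,\tag{13}$$

where $\boldsymbol\Delta(m):=\mathbf e(m)-\mathbf e(m-1)$ for $m\ge1$, and $\boldsymbol\Delta(m):=\mathbf 0$ otherwise.

We first show that $E\|\mathbf r\|^2=O(1/t)$. Let $Y(t):=\mathrm{tr}\,\boldsymbol\Phi^{-1}(t)$ and $u(t):=(E[Y^2(t)])^{1/2}$. Since $Y$ is nonincreasing, (8) and Jensen's inequality give

$$u^2(t)\le E[Y(t-1)Y(t)]\le u^2(t-1)\Big[1-\frac{\theta}{Jp}u(t-1)\Big].$$

Thus $u(t)\le u(t-1)[1-\theta u(t-1)/(2Jp)]$, and taking reciprocals as in Stage 2 gives $u(t)=O(1/t)$. By (6),

$$\|\boldsymbol\Delta(t)\|^2\le\gamma\,Y(t-1)\,\|\mathbf n-\mathbf z-\mathbf G\mathbf e_+\|^2.$$

Under (as1) and (as2), the vector on the right has uniformly bounded fourth moments. Cauchy–Schwarz therefore gives $E\|\boldsymbol\Delta(t)\|^2=O(1/t)$, and (13) proves the claim.

Next, put $\alpha:=\theta-\rho\ell$. Since $\|2\gamma\mathbf z^\circ-\mathbf e\|\le2\|\mathbf e\|$, the bound on $W(\mathbf z^\circ)$ from Stage 3 yields

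$$W(\mathbf z)\le W(\mathbf z^\circ)+4\|\mathbf e\|\|\mathbf r\|+2\gamma\|\mathbf r\|^2\le\Big(\theta-\frac\alpha2\Big)\|\mathbf e\|^2+\Big(\frac8\alpha+2\gamma\Big)\|\mathbf r\|^2.$$

In place of (12) we obtain $v(t)\le v(t-1)-\frac\alpha2E\|\mathbf e\|^2+M/b$, with $b$ as in Stage 4 and $M$ independent of $t$. The same convex combination argument gives $v(t)\le\max\{v(0),2M/\alpha\}$. Hence $\mathrm{SMRD}(t)\le y(t)v(t)=O(1/t)$. ∎
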